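\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\IF}{IF}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\case}{\mathrm{case}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\tW}{\widetilde W}

\title{\bf A Short Derivation of the Casewise and Cellwise
Influence Functions of cellRCov}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance estimate can be spoiled by outlying rows of the data
matrix and by outlying cells. The cellRCov estimator of Centofanti,
Hubert and Rousseeuw was designed to resist both. Their main theorem
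gives its casewise and cellwise influence functions, and was proved by
differentiating each of the three stages of the estimator under each
of two contamination models. We obtain this theorem, with formulas for
all of its terms, from one linearization at the clean distribution.
The proof needs no implicit function theorem and no smoothness beyond
continuity under the contaminating distributions. The existence of the
influence functions is part of the conclusion. The same linearization
yields asymptotic normality, and a compactness argument yields
consistency.
\end{abstract}

\section{Introduction}

The influence function (IF) measures the first-order effect of
contamination on an estimator (Hampel et al., 1986). In its classical
form the contamination replaces entire cases. Alqallaf et al.\ (2009)
introduced a version in which cells are replaced independently, and
computed it for M-estimators of location.

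Centofanti, Hubert and Rousseeuw (2025), hereafter CHR, obtained both
IFs for their covariance estimator cellRCov. This estimator fits a
subspace by cellPCA (Centofanti et al., 2026a), applies the Minimum
Covariance Determinant (MCD) of Rousseeuw (1984) to the scores, and
adds a regularized covariance of the residuals. The work behind
Theorem~1 of CHR lies in three propositions, one for each stage. The
first extends the estimating equations to negative contamination
fractions and applies the implicit function theorem. Each of the three
then treats the two contamination models in turn. A componentwise
derivation also appears in Centofanti et al.\ (2026b).

Here these computations are replaced by one. We move all contamination
to the right-hand side of the estimating equations. What remains on
the left is a single map, determined by the clean distribution, whose
derivative is block triangular. Inverting it to first order takes a
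few lines, and the two IFs and the limit distribution then correspond
to three right-hand sides. No result of CHR is used.

The ingredients are classical. The linearization is in the manner of
Huber (1967), stacking the stages of an estimator follows Newey
(1984), and identifying parameters by constraints goes back at least
to Silvey (1959). Alqallaf et al.\ (2009, Remark~1) observed that
their cellwise IF is a derivative in the direction of the
distributions with one replaced cell. Our consistency proof is of the
type of Wald (1949). Its MCD step reproves a continuity result of
Cator and Lopuha\"a (2012) by means of weak limits of trimmed
distributions, as studied by Cascos and L\'opez-D\'iaz (2008).

Detailed comparisons refer to the version of CHR dated May 31, 2026.
It inverts a singular matrix, and its component formulas contain an
extra factor $p$ and a sign error. We prove the corrected formulas.
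The revision dated December 31, 2026 states Theorem~1 under a
normalization, and still describes the derivation as long. We have not
seen the supplement of that revision, and claim no priority for the
corrections. Our proof allows any differentiable normalization that
removes the singularity.

Section~\ref{sec:method} recalls the functional and stacks its
equations. Section~\ref{sec:theo} states the results, and
Section~\ref{sec:conc} sums up. All proofs are in the Supplementary
Material that follows.

\section{Methodology}\label{sec:method}

As in the theory of CHR, the data are complete and already
standardized. The dimension $p$, the rank $k<p$, the MCD coverage
$0<\alpha<1$ and the shrinkage parameter $\delta$ are fixed. We write
$Hf=\int f\,dH$, and identify a matrix with its vectorization when it
is part of a parameter vector. The minimizers below are assumed to
exist and to be chosen measurably.

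\subsection{The cellPCA functional}

Let $\rho_1$ and $\rho_2$ be the hyperbolic tangent losses of CHR.
They are even, continuously differentiable, nondecreasing on
$[0,\infty)$, equal to $t^2/2$ near zero, and constant far from zero.
Take positive scales
$\sigma=(\sigma_{1,1},\dots,\sigma_{1,p},\sigma_2)$ and
$\beta=(V,\mu)$, where $V$ is $p\times k$ of rank $k$ and
$\mu\in\mathbb R^p$. For $x\in\mathbb R^p$ and $u\in\mathbb R^k$ put
\[
 r=x-\mu-Vu,\qquad
 t=\Big(\frac1p\sum_{j=1}^p\sigma_{1,j}^2\,
        \rho_1(r_j/\sigma_{1,j})\Big)^{1/2},\qquad
 \ell(x,u,\sigma,\beta)=\rho_2(t/\sigma_2).
\]
The \emph{score} $u=u(x,\sigma,\beta)$ minimizes $\ell$, and
$\bar\ell(x,\sigma,\beta)$ is the minimum. Ties are broken so that the
fitted point $\mu+Vu$ depends on $\beta$ only through the subspace
$\mu+V\mathbb R^k$. Given an initial scale functional $\sigma(H)$, the
cellPCA functional $\beta(H)$ minimizes
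$H\bar\ell(\cdot,\sigma(H),\beta)$. Its weights are
\[
 \tW=\diag\Big(\frac{\rho_1'(r_j/\sigma_{1,j})}{r_j/\sigma_{1,j}}
     \Big)_{j\le p},\qquad
 w^{\case}=\frac{\rho_2'(t/\sigma_2)}{t/\sigma_2},
\]
where $0/0$ is read as $1$.

\subsection{The cellRCov functional}

Let $P$ be the distribution of the score under $H$. The MCD selects a
probability measure $Q\le P/\alpha$ with finite second moments that
minimizes $\det\Cov(Q)$. Let $m$ be its mean and $C=c_\alpha\Cov(Q)$,
with a constant $c_\alpha>0$. Let $q$ be the smallest number for which
\[
 A=\{u:(u-m)^TC^{-1}(u-m)\le q\}
\]
has $P(A)\ge\alpha$, and put $\gamma=(C,m,q)$. For the residuals put
\[
 M=w^{\case}\,\tW rr^T\tW,\qquad
 M_\delta=(1-\delta)M+\delta M\odot I_p,\qquad
 b=w^{\case}(\tr\tW/p)^2,
\]
where $\odot$ is the entrywise product, and let
$\Gamma=HM_\delta/Hb$. The cellRCov functional is
\begin{equation}\label{eq:Sigma}
 \Sigma(H)=VCV^T+\Gamma .
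\end{equation}
CHR denote $C$ by $\Sigma^u_{\rm MCD}$ and $\Gamma$ by
$\widetilde\Sigma^R_{x^\perp}$, and their MCD equations write the
coverage as $1-\alpha$. A subscript $0$ will refer to the model
distribution $H_0$, at which $\bar b:=H_0b$ is assumed positive.

\subsection{The stacked equations}

Put $\theta=(\sigma,\beta,\gamma,\Gamma)$, with $C$ symmetric, and let
$\Psi_\theta(x)=(g,g^u,g^\perp)$, where
\begin{align*}
 g&=-w^{\case}\vect\big(\tW r\,(u^T,1)\big),\\
 g^u&=\Big(1_A(u)\big(c_\alpha(u-m)(u-m)^T-C\big),\;
           1_A(u)(u-m),\; 1_A(u)-\alpha\Big),\\
 g^\perp&=\vect(b\,\Gamma-M_\delta).
\end{align*}
The estimating equations from which CHR start are
\begin{equation}\label{eq:est}
 H\Psi_{\theta(H)}=0 .
\end{equation}
The first block holds whenever the score is integrable. Indeed,
$\beta(H)$ still minimizes $H\ell$ when the scores are frozen, and
$\nabla_\beta\ell=g/(2p\sigma_2^2)$. The second holds whenever
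$P(\partial A)=0$, because $\alpha\,dQ/dP$ equals $1$ in the interior
of $A$ and $0$ outside $A$ (Cator and Lopuha\"a, 2012, Theorem~3.2).
The third is the definition of $\Gamma$.

Define $\Lambda(\theta)=H_0\Psi_\theta$. No stage involves the
parameters of a later stage. So the derivative at $\theta_0$, when it
exists, has the block form
\begin{equation}\label{eq:jac}
 \Lambda'(\theta_0)=
 \begin{pmatrix}
  S&J&0&0\\
  S^u&B^u&J^u&0\\
  S^\perp&B^\perp&0&\bar b\,I
 \end{pmatrix},
\end{equation}
with rows for $g,g^u,g^\perp$ and columns for
$\sigma,\beta,\gamma,\Gamma$. This defines the matrices used below.

\subsection{Normalization}

For an invertible $O$ and $a\in\mathbb R^k$, the reparametrization
\begin{equation}\label{eq:repar}
 (V,\mu,u)\mapsto\big(VO,\;\mu+Va,\;O^{-1}(u-a)\big)
\end{equation}
preserves the residuals, the weights and $\Sigma$. It multiplies $g$
by a constant matrix, so it also preserves the equation $H_0g=0$.
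Therefore $J$ vanishes on
$\mathcal N=\{(V_0F,V_0a):F\in\mathbb R^{k\times k},\,
a\in\mathbb R^k\}$, and is never invertible.

We call $\theta$ \emph{normalized} if $\eta(\beta)=0$. Here $\eta$ is
any fixed map that vanishes at $\beta_0$ and is differentiable there.
Put $\mathcal T=\ker\eta'(\beta_0)$. If $J$ is injective on
$\mathcal T$, we choose a matrix $D$ with $DJh=h$ for all
$h\in\mathcal T$. It takes the place of $J^{-1}$.

A convenient normalization is
\begin{equation}\label{eq:norm}
 V_0^T(V-V_0)=0,\qquad V_0^T(\mu-\mu_0)=0 .
\end{equation}
Every $\beta$ near $\beta_0$ is brought to this form by
\eqref{eq:repar} with $O=(V_0^TV)^{-1}V_0^TV_0$ and
$a=-(V_0^TV)^{-1}V_0^T(\mu-\mu_0)$, and $(O,a)\to(I_k,0)$ as
$\beta\to\beta_0$. In this case $\mathcal T=\mathcal N^\perp$,
injectivity means $\ker J=\mathcal N$, and $D$ can be taken as the
Moore--Penrose inverse of $J$.

\section{Large-sample properties}\label{sec:theo}

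Fix $z\in\mathbb R^p$. For $I\subseteq\{1,\dots,p\}$ let $H(I,z)$ be
the distribution of $X\sim H_0$ after $X_j$ is replaced by $z_j$ for
all $j\in I$. Let $\Delta_z$ be the point mass at $z$. The two
contamination models, each with a measure $\nu$, are
\begin{align*}
 \text{casewise:}\quad
  H_\eps&=(1-\eps)H_0+\eps\Delta_z, & \nu&=\Delta_z,\\
 \text{cellwise:}\quad
  H_\eps&=\sum_I\eps^{|I|}(1-\eps)^{p-|I|}H(I,z), &
  \nu&=\sum_{j=1}^pH(\{j\},z).
\end{align*}
In either model we write
$\IF(T)=\lim_{\eps\downarrow0}\vect(T(H_\eps)-T(H_0))/\eps$. This is
$\IF_{\case}(z,T)$ in the first model and $\IF_{\cell}(z,T)$ in the
second. For the model under consideration we assume the following.
\begin{enumerate}
\item[(A1)] For all small $\eps\ge0$ the value
 $\theta_\eps=\theta(H_\eps)$ is normalized and satisfies
 \eqref{eq:est}. Moreover $\theta_\eps\to\theta_0$, and the initial
 scales have an influence function $\IF(\sigma)$.
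\item[(A2)] $\Lambda$ is differentiable at $\theta_0$, $J$ is
 injective on $\mathcal T$, and $J^u$ is invertible.
\item[(A3)] $\nu\Psi_\theta$ is continuous at $\theta_0$. In the
 cellwise model, each $H(I,z)\Psi_\theta$ is bounded near $\theta_0$.
\end{enumerate}
The derivation of CHR relies on all of these. Their Propositions~1
to~3 take \eqref{eq:est} as given and differentiate it by the chain
and product rules. The proof of their Proposition~2 explicitly assumes
convergence of the functionals, and also existence of their IFs. We
need differentiability only under $H_0$, and only at one point.
Sufficient conditions for $\theta_\eps\to\theta_0$ are given in
Theorem~\ref{thm:cons}.

\begin{theorem}\label{thm:IF}
Under (A1)--(A3) the casewise, respectively cellwise, influence
function of $\Sigma$ exists and equals
\begin{equation}\label{eq:IFSigma}
 \IF(\Sigma)=R_1\IF(V)+R_2\IF(C)+\IF(\Gamma),
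\end{equation}
where
\[
 R_1=(V_0C_0\otimes I_p)+(I_p\otimes V_0C_0)K_{p,k},\qquad
 R_2=V_0\otimes V_0,
\]
and $K_{p,k}\vect(V)=\vect(V^T)$. The influence functions of
$\beta=(V,\mu)$, $\gamma=(C,m,q)$ and $\Gamma$ exist as well, and are
\begin{align}
 \IF(\beta)&=-D\,\big[S\IF(\sigma)+\nu g\big],\label{eq:IFb}\\
 \IF(\gamma)&=-(J^u)^{-1}\big[S^u\IF(\sigma)+B^u\IF(\beta)
               +\nu g^u\big],\label{eq:IFg}\\
 \IF(\Gamma)&=-\bar b^{-1}\big[S^\perp\IF(\sigma)+B^\perp\IF(\beta)
               +\nu g^\perp\big],\label{eq:IFG}
\end{align}
with $g$, $g^u$ and $g^\perp$ evaluated at $\theta_0$.
\end{theorem}

Equation \eqref{eq:IFSigma} is Theorem~1 of CHR, and
\eqref{eq:IFb}--\eqref{eq:IFG} are their Propositions~1 to~3. Besides
the meaning of $D$ there are two differences. Their cellwise formulas
have $p\nu$ in place of $\nu$, because each one-cell pattern is
assigned the total probability of all $p$ such patterns. Also, their
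Proposition~3 lacks the minus sign in \eqref{eq:IFG}.

A bivariate example shows that the assumptions can be met, and
confirms both corrections. Let $k=1$, and let $X_1$ and $X_2$ be
independent with symmetric triangular densities on $[-2,2]$ and
$[-1,1]$. Their variances are $2/3$ and $1/6$. Take all scales equal
to a constant so large that, for the given $z$, cellPCA at $H_\eps$ is
classical PCA with unit weights. Under \eqref{eq:norm} we have
$V=(1,v)^T$ and $\mu=(0,\mu_2)^T$, with $v=\mu_2=0$ at $H_0$. To first
order $-H_0(r_2u)=v/2$ and $-H_0r_2=\mu_2$, so $J$ is injective on
$\mathcal T$. The MCD interval is of the form $[-s,s]$. In the
coordinates $(C,m,\sqrt{qC})$ the matrix $J^u$ is triangular, with
nonzero diagonal entries $-\alpha$, $2sf(s)-\alpha$ and $2f(s)$, where
$f$ is the density of $X_1$. With the convergence supplied by
Theorem~\ref{thm:cons}, (A1)--(A3) hold whenever $|z_1|\ne s$.
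Theorem~\ref{thm:IF} now gives
\[
 \IF(\Sigma_{22})=\int(x_2^2-1/6)\,d\nu(x)=z_2^2-1/6
\]
in both models. This can be checked directly, since
$\Sigma_{22}(H_\eps)=\Var_{H_\eps}(X_2)+O(\eps^2)$. The uncorrected
formulas give $-1$ and $-2$ times this value.

We next turn to consistency. Let $H_n\to H_0$ weakly, and mark the
quantities at $H_n$ by a subscript $n$. In the following conditions,
subspaces are represented with $V^TV=I_k$ and $V^T\mu=0$.
\begin{enumerate}
\item[(B1)] $\sigma_n\to\sigma_0$. The $\beta_n$ and $\beta_0$ lie in
 a compact set on which $\beta_0$ is, up to \eqref{eq:repar}, the only
 minimizer of $H_0\bar\ell(\cdot,\sigma_0,\beta)$. The $\beta_n$ need
 only satisfy $H_n\bar\ell(\cdot,\sigma_n,\beta_n)\le
 H_n\bar\ell(\cdot,\sigma_n,\beta_0)+o(1)$.
\item[(B2)] The score at $(\sigma_0,\beta_0)$ is unique for
 $H_0$-almost every $x$, and the score distributions $P_n$ are tight.
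\item[(B3)] $P_0$ has a density and a unique MCD solution $Q_0$. Any
 increase of $q_0$ increases the mass of $A_0$.
\end{enumerate}
Condition (B1) is the hypothesis of Proposition~5 of CHR. Condition
(B3) holds for the unimodal elliptical densities of their
Proposition~6, the uniqueness being due to Butler et al.\ (1993). The
proof of that proposition applies the maximum theorem on a set
containing the scores, which requires the set to be compact. We ask
only for tightness.

\begin{theorem}\label{thm:cons}
Under (B1)--(B3) we have $\Sigma_n\to\Sigma(H_0)$, and
$\theta_n\to\theta_0$ after the normalization \eqref{eq:norm}. If
$H_n$ is the empirical distribution of an i.i.d.\ sample from $H_0$,
with the two limits in (B1) holding in probability and the other
conditions almost surely, then the conclusions hold in probability.
\end{theorem}

For asymptotic normality, the regularity condition in the proof of CHR
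is the expansion \eqref{eq:exp} itself. Our linearization derives it
from the usual conditions on estimating equations.

\begin{theorem}\label{thm:norm}
Let $H_n$ be the empirical distribution of an i.i.d.\ sample from
$H_0$, and let $\theta_n$ be normalized and consistent. Assume
(A1)--(A3) in the casewise model for $H_0$-almost every $z$. Suppose
that $\xi=(\IF_{\case}(\cdot,\sigma),\Psi_{\theta_0})$ has mean zero
and finite second moments under $H_0$, and that
\[
 \sigma_n-\sigma_0-H_n\IF_{\case}(\cdot,\sigma),\qquad
 H_n\Psi_{\theta_n},\qquad
 (H_n-H_0)(\Psi_{\theta_n}-\Psi_{\theta_0})
\]
are $o_p(n^{-1/2})$. Then
\begin{equation}\label{eq:exp}
 \vect(\Sigma_n-\Sigma(H_0))
 =H_n\IF_{\case}(\cdot,\Sigma)+o_p(n^{-1/2}).
\end{equation}
Consequently $\sqrt n\vect(\Sigma_n-\Sigma(H_0))$ is asymptotically
normal, with mean zero and covariance matrix
$\int\IF_{\case}(x,\Sigma)\IF_{\case}(x,\Sigma)^T\,dH_0(x)$.
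\end{theorem}

\section{Conclusions}\label{sec:conc}

The first-order behavior of cellRCov is governed by the triangular
matrix \eqref{eq:jac}. Apart from its effect on the initial scales, a
perturbation of $H_0$ enters only through the integral of
$\Psi_{\theta_0}$. Integrating against $\Delta_z$ gives the casewise
IF, against $\sum_jH(\{j\},z)$ the cellwise IF, and against $H_n$ the
limit distribution. The argument does not use the particular form of
$\Psi$, so it also applies to other estimators built in stages. As in
CHR, differentiability and nondegeneracy at $H_0$ remain hypotheses.
It would be useful to verify them at Gaussian models with the default
tuning.

\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Derivation of influence functions}

For $y=(y_1,y_2,y_3)$ define the linear map
$L(\dot\sigma,y)=(\dot\sigma,\dot\beta,\dot\gamma,\dot\Gamma)$ by
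\begin{align*}
 \dot\beta&=-D(S\dot\sigma+y_1),\\
 \dot\gamma&=-(J^u)^{-1}(S^u\dot\sigma+B^u\dot\beta+y_2),\\
 \dot\Gamma&=-\bar b^{-1}(S^\perp\dot\sigma+B^\perp\dot\beta+y_3).
\end{align*}

\begin{lemma}\label{lem}
Assume (A2) and $\Lambda(\theta_0)=0$, and put
$e(\theta)=(\sigma-\sigma_0,-\Lambda(\theta))$. As
$\theta\to\theta_0$ through normalized values,
\[
 \theta-\theta_0=L\,e(\theta)+o(\|e(\theta)\|).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem}}]
Put $h=\theta-\theta_0$ and $h_\beta=\beta-\beta_0$. From
$\eta(\beta)=\eta(\beta_0)=0$ we get
$\eta'(\beta_0)h_\beta=o(\|h\|)$. Hence $h_\beta$ is within
$o(\|h\|)$ of $\mathcal T$, and $DJh_\beta=h_\beta+o(\|h\|)$.
Multiply the three block rows of
\[
 \Lambda(\theta)=\Lambda'(\theta_0)h+o(\|h\|)
\]
by $D$, $(J^u)^{-1}$ and $\bar b^{-1}$. By \eqref{eq:jac}, solving
them from top to bottom gives $h=Le(\theta)+o(\|h\|)$. Near $\theta_0$
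the remainder has norm at most $\|h\|/2$. Thus
$\|h\|\le2\|Le(\theta)\|$, so the remainder is $o(\|e(\theta)\|)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:IF}}]
Divide $H_\eps\Psi_{\theta_\eps}=0$ by the weight of $H_0$ in
$H_\eps$, which is $1-\eps$ or $(1-\eps)^p$. With
$\kappa=\eps/(1-\eps)$ this gives
\[
 -\Lambda(\theta_\eps)=
 \begin{cases}
  \kappa\,\nu\Psi_{\theta_\eps}&\text{(casewise)},\\[1mm]
  \kappa\,\nu\Psi_{\theta_\eps}
  +\sum_{|I|\ge2}\kappa^{|I|}H(I,z)\Psi_{\theta_\eps}
  &\text{(cellwise)}.
 \end{cases}
\]
Since $\theta_\eps\to\theta_0$, (A3) shows that both right-hand sides
are $\eps\,\nu\Psi_{\theta_0}+o(\eps)$. Therefore
$e(\theta_\eps)=\eps\,(\IF(\sigma),\nu\Psi_{\theta_0})+o(\eps)$, and
Lemma~\ref{lem} yields
\[
 \frac{\theta_\eps-\theta_0}{\eps}\longrightarrow
 L\big(\IF(\sigma),\nu\Psi_{\theta_0}\big).
\]
This is \eqref{eq:IFb}--\eqref{eq:IFG}. Finally, \eqref{eq:Sigma} is a
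polynomial in $\theta$, whose differential at $\theta_0$ is
\[
 \dot VC_0V_0^T+V_0C_0\dot V^T+V_0\dot CV_0^T+\dot\Gamma .
\]
The identity $\vect(XYZ)=(Z^T\otimes X)\vect(Y)$ turns this into
\eqref{eq:IFSigma}.
\end{proof}

The last step does not involve the normalization. So
\eqref{eq:IFSigma} holds for every representation of the loadings for
which its terms exist.

\section{Consistency and asymptotic normality}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cons}}]
It suffices to show that every subsequence has a further subsequence
along which the conclusions hold. We pass to subsequences without
changing notation.

\emph{Subspace, scores and residuals.} Let $X_n\sim H_n$ have score
$U_n$. By compactness and tightness we may assume that
$\beta_n\to\beta^*$ and that $(X_n,U_n)$ converges in distribution to
some $(X,U)$, where $X\sim H_0$. The function $\ell$ is bounded and
continuous. Its infimum $\bar\ell$ is therefore bounded and upper
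semicontinuous. The portmanteau theorem and (B1) give
\begin{align*}
 \E\bar\ell(X,\sigma_0,\beta^*)
 &\le\E\ell(X,U,\sigma_0,\beta^*)
  =\lim\E\bar\ell(X_n,\sigma_n,\beta_n)\\
 &\le\limsup\E\bar\ell(X_n,\sigma_n,\beta_0)
  \le\E\bar\ell(X,\sigma_0,\beta_0).
\end{align*}
By (B1) equality holds throughout, and $\beta^*$ describes the same
subspace as $\beta_0$. After applying one fixed reparametrization
\eqref{eq:repar} to the whole sequence, we have $\beta^*=\beta_0$.
Equality in the first step says that $U$ minimizes
$\ell(X,\cdot,\sigma_0,\beta_0)$ almost surely. So
$U=u(X,\sigma_0,\beta_0)$ by (B2), and $P_n\to P_0$ weakly. Also
$\Gamma_n\to\Gamma_0$, because $b$ and $M_\delta$ are continuous in
$(x,u,\sigma,\beta)$ and bounded for bounded $\sigma$.

\emph{The MCD.} Put $G_n=\Cov(Q_n)$ and $G_0=\Cov(Q_0)$. As $P_0$ has
a density, $Q_0=P_0(\cdot\mid A_0)$. Let $A'$ be obtained from $A_0$
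by increasing $q_0$. Then $P_n(A')\to P_0(A')>\alpha$, so
$P_n(\cdot\mid A')$ is eventually a competitor of $Q_n$. Its
covariance tends to that of $P_0(\cdot\mid A')$, because $A'$ is
bounded and $P_0(\partial A')=0$. Shrinking $A'$ to $A_0$ gives
\begin{equation}\label{eq:det}
 \limsup\det G_n\le\det G_0 .
\end{equation}
The $Q_n\le P_n/\alpha$ are tight, so we may assume that they converge
weakly to some $Q\le P_0/\alpha$. A variance equals
$\frac12\E(Y-Y')^2$ for independent copies $Y$ and $Y'$, so it is
lower semicontinuous under weak convergence. For unit vectors
$a_n\to a$ we thus have
\[
 \liminf a_n^TG_na_n\ge\Var_Q(a^Tu)>0,
\]
the last inequality because $Q$ has a density. Hence the eigenvalues
of $G_n$ are eventually bounded away from zero, and by \eqref{eq:det}
they are also bounded above. We may therefore assume $G_n\to G$, and
the last display gives $G\succeq\Cov(Q)$. Now
\[
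 \det G_0\le\det\Cov(Q)\le\det G\le\det G_0 .
\]
So $Q=Q_0$ by uniqueness, and $G\succeq G_0\succ0$ with equal
determinants forces $G=G_0$. Thus $C_n\to C_0$ and
$\Sigma_n\to\Sigma(H_0)$.

Weak convergence with bounded covariances also gives $m_n\to m_0$.
Then $q_n\to q_0$, since by (B3) $q_0$ is the only $\alpha$-quantile
of $(U-m_0)^TC_0^{-1}(U-m_0)$. Passing to \eqref{eq:norm} uses
$(O_n,a_n)\to(I_k,0)$ and does not change any limit.

In the empirical case $H_n\to H_0$ weakly almost surely, and every
subsequence has a further one along which the limits in (B1) hold
almost surely. The argument above applies along it, which proves
convergence in probability.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:norm}}]
Since $H_0\Psi_{\theta_0}=0$,
\[
 -\Lambda(\theta_n)=H_n\Psi_{\theta_0}
 +(H_n-H_0)(\Psi_{\theta_n}-\Psi_{\theta_0})-H_n\Psi_{\theta_n}.
\]
Hence $e(\theta_n)=H_n\xi+o_p(n^{-1/2})=O_p(n^{-1/2})$, and
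Lemma~\ref{lem} gives $\theta_n-\theta_0=H_n(L\xi)+o_p(n^{-1/2})$. By
Theorem~\ref{thm:IF}, $L\xi=\IF_{\case}(\cdot,\theta)$ almost
everywhere. Applying the differential of \eqref{eq:Sigma} yields
\eqref{eq:exp}, and the central limit theorem completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}

\item Alqallaf, F., S.~Van Aelst, V.~J. Yohai, and R.~H. Zamar (2009).
Propagation of outliers in multivariate data.
\emph{The Annals of Statistics} 37, 311--331.

\item Butler, R.~W., P.~L. Davies, and M.~Jhun (1993).
Asymptotics for the minimum covariance determinant estimator.
\emph{The Annals of Statistics} 21, 1385--1400.

\item Cascos, I. and M.~L\'opez-D\'iaz (2008).
Consistency of the $\alpha$-trimming of a probability. Applications to
central regions. \emph{Bernoulli} 14, 580--592.

\item Cator, E.~A. and H.~P. Lopuha\"a (2012).
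Central limit theorem and influence function for the MCD estimators at
general multivariate distributions. \emph{Bernoulli} 18, 520--551.

\item Centofanti, F., M.~Hubert, and P.~J. Rousseeuw (2025).
Cellwise and casewise robust covariance in high dimensions.
arXiv:2505.19925, versions dated May 31 and December 31, 2026.

\item Centofanti, F., M.~Hubert, and P.~J. Rousseeuw (2026a).
Robust principal components by casewise and cellwise weighting.
\emph{Technometrics}, doi:10.1080/00401706.2026.2643216.

\item Centofanti, F., M.~Hubert, and P.~J. Rousseeuw (2026b).
Cellwise and casewise robust multivariate regression with inference.
arXiv:2605.08002.

\item Hampel, F.~R., E.~M. Ronchetti, P.~J. Rousseeuw, and
W.~A. Stahel (1986). \emph{Robust Statistics: The Approach Based on
Influence Functions}. Wiley.

\item Huber, P.~J. (1967).
The behavior of maximum likelihood estimates under nonstandard
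conditions. \emph{Proceedings of the Fifth Berkeley Symposium on
Mathematical Statistics and Probability} 1, 221--233.

\item Newey, W.~K. (1984).
A method of moments interpretation of sequential estimators.
\emph{Economics Letters} 14, 201--206.

\item Rousseeuw, P.~J. (1984).
Least median of squares regression.
\emph{Journal of the American Statistical Association} 79, 871--880.

\item Silvey, S.~D. (1959).
The Lagrangian multiplier test.
\emph{The Annals of Mathematical Statistics} 30, 389--407.

\item Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
\emph{The Annals of Mathematical Statistics} 20, 595--601.

\end{list}
\end{document}
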